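# Joint Causal Bounds on a Continuous Outcome Can Take Any Convex Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized study with imperfect compliance confines the mean outcome of each treatment to an interval. These intervals are often combined as though the means could vary independently. We ask which sets of mean vectors such a study can actually leave open. With $K$ treatments and an outcome in $[0,1]$, the widths of the intervals sum to at most $K-1$, and equality forces the set to be a box. We prove that this is the only restriction. Every nonempty compact convex subset of $(0,1)^K$ whose widths sum to less than $K-1$ is exactly the identified set of an instrumental variable model with a countable instrument. A finite instrument suffices for polytopes with rational normals. In particular, a treatment effect can be point identified while the sharp bound on each mean is almost as wide as it would be without an instrument. For a family of examples within $\delta$ of this extreme, we show that on the order of $\delta^{-2}$ instrument values are necessary and sufficient.

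## Introduction

Randomization identifies the effect of assigning a treatment. When subjects can depart from their assignment, the effect of receiving the treatment is generally not identified. The assignment can then serve as an *instrumental variable* (IV), which yields an interval for the mean outcome under each treatment (Robins 1989; Manski 1990; Balke and Pearl 1997).

Decisions involve several means at once. Zhang and Bareinboim (2021) derive such intervals for a continuous outcome and use them in two ways. They average the endpoints to bound the value of a stochastic policy, and they clip the index of each arm in a bandit algorithm. Both uses replace the set of possible mean vectors by the box around it.

This loses nothing when treatment and outcome are binary (Dawid 2003; Richardson and Robins 2024), when treatment and instrument are binary (Kitagawa 2021), or under generalized monotonicity (Bai et al. 2024). In other categorical models, the counterfactual marginals can be variation dependent (Song, Chan, and Richardson 2024). To our knowledge, the inverse question has not been considered: *which subsets of the box can be the identified set?*

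This paper answers that question. Our contributions are as follows. (1) We characterize the subsets of $(0,1)^K$ that are identified sets of IV models. Apart from convexity, compactness and one condition on the widths, they are arbitrary. (2) We determine exactly how wide the bounds on the means can be when all treatment effects are point identified. (3) We bound the number of instrument values that these phenomena require, with matching upper and lower bounds for a near-extremal family. Finally, we show that a bandit algorithm relying on arm-wise information can suffer logarithmic regret, with an arbitrarily large coefficient, when the data already identify the best arm. All proofs are in the appendix.

## Preliminaries

The treatment $X$ takes values in $\mathcal X=\{0,\dots,K-1\}$, with $K\ge2$. The outcome $Y$ takes values in $[0,1]$ and may have any distribution. The instrument $Z$ takes values in a finite or countable set $\mathcal Z$, each with positive probability. We write $|\nu|$ for the total mass of a measure $\nu$.

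In an IV model, $X\leftarrow f_X(Z,U)$ and $Y\leftarrow f_Y(X,U)$, where the unobserved $U$ is independent of $Z$ (Pearl 2000, Ch. 8). We identify a model with the joint law of its potential responses $(X_z)_{z\in\mathcal Z}$ and $(Y_x)_{x\in\mathcal X}$. Under $z$, a subject *takes* treatment $X_z$ and *shows* outcome $Y_{X_z}$.

The observational distribution $P$ consists of the measures $p_{z,x}(B)=P(X=x,Y\in B\mid z)$. A model is *compatible* with $P$ if

$$\Pr(X_z=x,\ Y_x\in B)=p_{z,x}(B)\qquad\text{for all } z,x,B. \tag{1}$$

We only consider distributions $P$ that have a compatible model.

To construct a compatible model, it suffices to give a population of outcome vectors and, for each $z$ separately, a randomized treatment rule satisfying Eq. (1). The $X_z$ can then be drawn conditionally independently, as in Richardson and Robins (2024, Lem. 4).

**Definition 1 (Joint Causal Bound).** The joint causal bound $\Theta(P)$ is the set of vectors $\mu=(E[Y_x])_{x\in\mathcal X}$ over all models compatible with $P$.

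The compatible models form a convex, weakly closed set of laws on the compact space $\mathcal X^{\mathcal Z}\times[0,1]^K$. Hence $\Theta(P)$ is convex and compact.

For a nonempty compact convex $C\subseteq[0,1]^K$, let $[l_x,h_x]$ be its projection on coordinate $x$. We define its *widths* and its *deficit* by

$$w_x=h_x-l_x,\qquad s(C)=K-1-\sum_x w_x .$$

For $C=\Theta(P)$, the intervals $[l_x,h_x]$ are the sharp bounds on the individual means. A *box* is a product of intervals. Without an instrument, $\Theta(P)$ is the box of Manski (1990), which has $w_x=1-P(X=x)$ and deficit zero.

## The Shape of Joint Causal Bounds

### An Effect Without Its Means

We begin with a small example.

**Proposition 1.** *Let $K=2$ and $\mathcal Z=\{0,\frac12,1\}$. Suppose $P(x,y\mid z)=\frac14$ for both treatments $x$ and both values $y\in\mathcal Z\setminus\{z\}$. Then*

$$\Theta(P)=\{(t,t):\tfrac38\le t\le\tfrac58\}.$$

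The effect $E[Y_1]-E[Y_0]$ is identified, although neither mean is. By the results cited in the introduction, this is impossible for a binary treatment if the instrument is binary or the outcome is known to be binary.

Replacing $Y$ by $1-Y$ under treatment 1 turns the joint bound into $\{(t,1-t):\frac38\le t\le\frac58\}$. The policy that tosses a fair coin then has value exactly $\frac12$, whereas averaging the sharp arm-wise bounds gives $[\frac38,\frac58]$. Thus the sharpness assertion of Zhang and Bareinboim (2021, Thm. 3) fails for stochastic policies, already with a constant context. The example does not affect the validity of their bounds or the case of deterministic policies.

### A Complete Characterization

Our main result shows that this segment is one of an essentially unrestricted family of shapes.

**Theorem 1.** *(a) Every $P$ satisfies $s(\Theta(P))\ge0$. If $s(\Theta(P))=0$, then $\Theta(P)$ is a box.*

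*(b) A nonempty compact convex set $C\subset(0,1)^K$ equals $\Theta(P)$ for some $P$ if and only if either $s(C)>0$, or $s(C)=0$ and $C$ is a box.*

*(c) In (b), the instrument can be taken finite whenever $C$ is defined by finitely many linear inequalities with rational normal vectors.*

Part (a) follows from the envelope argument of Manski (2003) and Kitagawa (2021). The substance of the theorem is the converse. No rescaling is involved, and the deficit may be arbitrarily small. For a binary treatment, every disc of diameter less than $\frac12$ inside the open square is a joint causal bound, and no larger disc is.

**Corollary 1.** *If all effects $\mu_x-\mu_{x'}$ are point identified, then the widths have a common value $w<1-1/K$. Every $w\in[0,1-1/K)$ occurs in this way with a finite instrument.*

For $K=2$, subtracting the sharp arm-wise bounds can therefore give an interval of length arbitrarily close to 1 for an effect that is known exactly. Length 1 is what one obtains with no instrument.

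The distributions we construct have atoms and empty cells. Up to approximation, neither feature is needed, and the boundary of the cube can be included.

**Corollary 2.** *A nonempty compact convex $C\subseteq[0,1]^K$ is a Hausdorff limit of joint causal bounds if and only if $s(C)\ge0$. The approximating distributions can be chosen with finite instruments and with a smooth, strictly positive density for every $p_{z,x}$.*

### Tagged Populations

The difficulty in Thm. 1 is to exclude *every* unintended model while leaving almost all of the arm-wise uncertainty in place. We divide the population into small groups. Each group usually takes one treatment, under which its outcome reveals its identity. Its other potential outcomes are binary. An instrument value moves some groups to other treatments and reveals only a total of their binary outcomes.

**Definition 2 (Tagged Population).** A tagged population over a nonempty parameter set $D$ consists of the following.

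1. Two *untagged* groups, each of mass $\varepsilon>0$. All potential outcomes are 0 in one group and 1 in the other.
2. Countably many *tagged* groups $i$, with masses $m_i>0$ summing to $1-2\varepsilon$. Group $i$ has a *home* $\chi(i)\in\mathcal X$ and a *tag* $t_i\in(0,1)$. Groups with the same home have distinct tags.
3. A *rate* $r_{i,x}:D\to[0,1]$ for each tagged group $i$ and each $x\ne\chi(i)$.

At parameter $\theta\in D$, a member of group $i$ has $Y_{\chi(i)}=t_i$. For $x\ne\chi(i)$, it has independent outcomes $Y_x\sim\mathrm{Bernoulli}(r_{i,x}(\theta))$.

We use two kinds of identities among the rates, which we call *laws*.

- A *balance at $x$* is a set $A$ of tagged groups, none with home $x$, for which $\sum_{i\in A}m_ir_{i,x}$ is constant on $D$.
- An *exchange* is a pair $i,i'$ of tagged groups of mass $\varepsilon$, with different homes, for which $r_{i,\chi(i')}+r_{i',\chi(i)}=1$ on $D$.

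A *block* is a nonempty set of groups with a common home that is a balance at every other treatment. Blocks may overlap. The next lemma says that observational data can enforce any list of laws.

**Lemma 1.** *Suppose finitely many blocks cover the tagged groups, and $\beta_x$ of these blocks have home $x$. Let $\mathcal L$ be a countable list of laws that includes the balances of these blocks. Then there is a distribution $P$, with*

$$|\mathcal Z|\le K^2+\prod_x(1+\beta_x)+|\mathcal L|,$$

*that has the following properties.*

*(i) For each $\theta\in D$, the population at $\theta$ gives the potential outcomes of a model compatible with $P$.*

*(ii) In every model compatible with $P$, the following hold up to null sets. The events $G_i=\{Y_{\chi(i)}=t_i\}$ are disjoint and have probabilities $m_i$. Outside their union, the potential outcomes are all 0 or all 1, each with probability $\varepsilon$. On $G_i$, the outcome $Y_x$ is binary for every $x\neq\chi(i)$. The numbers $\varphi_{i,x}=\Pr(Y_x=1\mid G_i)$ satisfy every law in $\mathcal L$, with the same constants as the rates.*

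To prove Thm. 1, we make almost all groups share one rate $\theta_x$ at treatment $x$. A subpopulation of arbitrarily small mass then enforces the linear inequalities that define the target set. We encode their coefficients by binary expansions, a device used by De Loera and Onn (2006) in their universality theorem for transportation polytopes.

**Comparison with Existing Results.** Song et al. (2026) give the inequalities that describe all counterfactual laws compatible with a given categorical distribution. Boushehrian et al. (2026) show that sharp analytical bounds need exponentially many terms. These works go from the data to the bounds, whereas Thm. 1 determines the range of that map. The failure of separately sharp bounds to be attained together is itself known. Besides Song, Chan, and Richardson (2024), see Qi and Xiong (2026) and, under a sensitivity model, Olivas-Martinez and Tchetgen Tchetgen (2026). Thm. 1 gives the full extent of this failure under the IV assumptions alone, and Cor. 1 gives the optimal constant for its most extreme form.

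## The Size of the Instrument

A small deficit forces a weak instrument. The proof of Thm. 1(a) shows that the observed laws under any two instrument values are within $s(\Theta(P))$ in total variation. Such an instrument can constrain the means jointly only if it has many values.

**Theorem 2.** *Let $|\mathcal Z|=Q<\infty$ and $s=s(\Theta(P))$. Suppose at least two treatments satisfy $w_x\le1-(Q+1)s$. Then $\Theta(P)$ contains a box whose side in coordinate $x$ is at least $w_x-Qs$.*

Under this hypothesis, arm-wise bounds are nearly sharp jointly when $Qs$ is small. So a set that is far from a box needs on the order of $1/s$ instrument values at least. Point identification of an effect can require quadratically many.

**Theorem 3.** *Let $K=2$ and $0<\delta\le\frac1{96}$. Let $C_\delta=\{(t,t):\delta\le t\le\frac12\}$, which has deficit $2\delta$. Let $Q(\delta)$ be the least number of instrument values among distributions with $\Theta(P)=C_\delta$. Then*

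$$\frac{1}{3840\,\delta^2}\le Q(\delta)\le\frac{c}{\delta^2}$$

*for an absolute constant $c$.*

The upper bound comes from the construction for Thm. 1, which therefore has optimal order on this family. The lower bound holds for arbitrary outcome distributions.

## Bandits with Joint Causal Bounds

Consider an agent that knows $P$. In each round it performs an intervention $do(x)$ and observes an independent draw of $Y_x$. Let $E[R_T]$ be its expected cumulative regret after $T$ rounds.

An *arm-wise instance* is a bandit in which each arm $x$ has the law of $Y_x$ in some model compatible with $P$, where the model may depend on $x$. An algorithm is *arm-wise consistent* if its regret is $o(T^a)$ for every $a>0$ on every such instance. This covers any algorithm whose logarithmic regret guarantee assumes only $\mu_x\in[l_x,h_x]$, such as the clipped kl-UCB of Zhang and Bareinboim (2021).

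**Theorem 4.** *For every $K\ge2$ and $0<\Delta\le\frac1{16}$, there is a distribution $P$ with a finite instrument for which arm 0 is optimal in every compatible model. In one of these models, every arm-wise consistent algorithm satisfies*

$$\liminf_{T\to\infty}\frac{E[R_T]}{\log T}\ge\frac{K-1}{64\Delta}.$$

An agent that uses $\Theta(P)$ has zero regret here. The gap remains even if each interval is replaced by the full identified set for that arm's reward distribution.

## Conclusions

We characterized the sets of mean vectors that a study with imperfect compliance can leave open. Once the arm-wise widths fall below the no-instrument total of $K-1$, the joint bound can be any compact convex set in the open cube. Thus the sharp intervals alone say essentially nothing about how the means vary together.

Our results concern population distributions and do not address estimation. Exact realization of general convex sets uses a countably infinite instrument. Finite instruments realize a dense family, and we leave open exactly which further sets they realize.

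## Appendix. Proofs

Statements about subjects in a model hold almost surely.

### Proof of Proposition 1

Let $V=\{0,\frac12,1\}$ and fix a compatible model. Every subject has at least one potential outcome in $V$. If $Y_x=a\in V$, then the subject cannot take $x$ under $z=a$, so $Y_{1-x}\in V\setminus\{a\}$. Hence $(Y_0,Y_1)$ is a pair of distinct elements of $V$. Write $\pi_{ab}=\Pr(Y_0=a,Y_1=b)$.

Let $(a,b,c)$ be any ordering of $V$. Under $z=c$, the observation $(X,Y)$ lies in $\{(0,a),(1,b)\}$ exactly for the pairs $(a,b)$, $(a,c)$ and $(c,b)$. Therefore

$$\pi_{ab}+\pi_{ac}+\pi_{cb}=\tfrac12 .$$

Interchanging $b$ and $c$ and subtracting gives $\pi_{cb}=\pi_{bc}$. So $\mu_0=\mu_1$. Eq. (1) also gives $\Pr(Y_0=a)\ge\frac14$ for each $a\in V$, so $\frac38\le\mu_0\le\frac58$.

Conversely, put mass $\frac14$ on each of $(a,b),(b,a),(a,c),(c,a)$. Let each subject show its outcome other than $a$, unless that outcome equals $z$, in which case it shows $a$. This reproduces $P$, and both means equal $\frac38+\frac a4$. The choices $a=0$ and $a=1$ give the two endpoints, and convexity gives the segment. □

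### Proof of Lemma 1

We specify one treatment rule for each instrument value. A tagged group takes its home treatment unless stated otherwise.

- **(Z1)** For each $(x,x')\in\mathcal X^2$: the all-zero group takes $x$ and the all-one group takes $x'$.
- **(Z2)** For each $S\subseteq\mathcal X$ with $|S|\ge2$, and each choice of one block with home $x$ for every $x\in S$: each chosen block takes the next treatment in the cyclic order of $S$. Both untagged groups take $\min S$.
- **(Z3)** For each balance $A$ at $x$ in $\mathcal L$: the groups in $A$ and both untagged groups take $x$.
- **(Z4)** For each exchange $i,i'$ in $\mathcal L$: group $i$ takes $\chi(i')$ and group $i'$ takes $\chi(i)$. Put $r=r_{i,\chi(i')}(\theta)$. A fraction $r$ of the all-zero group and a fraction $1-r$ of the all-one group take $\chi(i')$. The remaining untagged subjects take $\chi(i)$.

The observed distribution does not depend on $\theta$. This is immediate for (Z1), and it follows from the balances for (Z2) and (Z3). Under (Z4), each of the two treatments involved shows mass $\varepsilon$ at 0 and mass $\varepsilon$ at 1. Call the common distribution $P$. This proves (i) and the bound on $|\mathcal Z|$.

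For (ii), fix any model compatible with $P$. Say that $x$ is *open* under $z$ if $p_{z,x}(\{0,1\})>0$. Say that a subject is *tagged at $x$* if $Y_x$ is the tag of a group with home $x$. The measure $p_{z,x}$ is concentrated on these tags and on $\{0,1\}$. So a subject that is not tagged at $x$ can take $x$ only when $x$ is open, and it then shows 0 or 1.

*Step 1: no subject has two tags.* Suppose otherwise. There are only countably many combinations of tags. Hence, with positive probability, a subject is tagged at exactly the treatments in some set $S$ with $|S|\ge2$, and carries the tags of some fixed groups $i_x$, $x\in S$.

Choose blocks containing these groups, and consider the corresponding value in (Z2). For $x\in S$, the tag of $i_x$ has probability zero under $p_{z,x}$, so the subject cannot take $x$. No treatment outside $S$ is open, so it cannot take one of those either. This is a contradiction.

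Thus the $G_i$ are disjoint, and a member of $G_i$ can take only its home or an open treatment.

*Step 2: the groups have the intended masses.* Under (Z1) with $x=x'=\chi(i)$, only $\chi(i)$ is open. All of $G_i$ therefore takes $\chi(i)$, and Eq. (1) gives $\Pr(G_i)=m_i$.

For any $z$, the mass $p_{z,\chi(i)}(\{t_i\})$ is $m_i$ if the rule keeps group $i$ at home, and 0 otherwise. In the first case all of $G_i$ stays home. In the second case none of it does.

*Step 3: the untagged subjects.* Let $G_*$ be the complement of $\bigcup_iG_i$. It has probability $2\varepsilon$. Under (Z1) with $x=x'$, all of $G_*$ takes $x$, and every other subject shows a tag. So on $G_*$, the outcome $Y_x$ equals 0 with probability $\varepsilon$ and 1 with probability $\varepsilon$.

Under (Z1) with $x\neq x'$, a member of $G_*$ must show 0 at $x$ or 1 at $x'$. Hence $Y_x=1$ implies $Y_{x'}=1$. This holds for all ordered pairs, so all potential outcomes agree on $G_*$. In particular, $G_*$ contributes exactly $\varepsilon$ to $P(Y=1\mid z)$ for every $z$.

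*Step 4: balances.* Under (Z3), only $x$ is open. By Steps 1 and 2, each $G_i$ with $i\in A$ takes $x$, and its outcome $Y_x$ is binary. The other $G_i$ stay home. Hence

$$\varepsilon+\sum_{i\in A}m_i\varphi_{i,x}=P(Y=1\mid z)=\varepsilon+\sum_{i\in A}m_ir_{i,x}(\theta).$$

Since $\mathcal L$ contains the balances of a covering family of blocks, $Y_x$ is binary on $G_i$ for all $i$ and all $x\ne\chi(i)$.

*Step 5: exchanges.* Under (Z4), only $\chi(i)$ and $\chi(i')$ are open. Both $G_i$ and $G_{i'}$ leave home, so each takes the home of the other. All other tagged subjects stay home. Hence

$$\varepsilon+\varepsilon\varphi_{i,\chi(i')}+\varepsilon\varphi_{i',\chi(i)}=P(Y=1\mid z)=2\varepsilon .\qquad\square$$

### Proofs of Theorem 1 and Corollaries 1–2

*Proof of Theorem 1(a).* Let $e_x$ be the least measure dominating all the $p_{z,x}$. Its density with respect to a common dominating measure is the supremum of their densities. By Eq. (1), the law of $Y_x$ dominates $e_x$ in every compatible model. The remaining mass $1-|e_x|$ lies in $[0,1]$, so $w_x\le1-|e_x|$.

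Put $\sigma=\sum_x|e_x|-1$. For every $z$,

$$0\le\sum_x|e_x-p_{z,x}|=\sigma\le s(\Theta(P)). \tag{2}$$

Since $p_{z',x}-p_{z,x}\le e_x-p_{z,x}$, the observed laws under $z$ and $z'$ are within $\sigma$ in total variation.

If $\sigma=0$, then $p_{z,x}=e_x$ for all $z$ and $x$. For each $x$, take a subpopulation of mass $|e_x|$ that always takes $x$, with $Y_x$ distributed according to $e_x$. All other potential outcomes can be chosen freely. Thus $\Theta(P)$ contains a box with sides $1-|e_x|$. By the bound on the widths, it equals that box. □

*Proof of Theorem 1(b) and (c).* Necessity follows from (a). If $C$ is a box with $s(C)=0$, use a constant instrument, with $P(X=x)=1-w_x$ and $Y=l_x/(1-w_x)$ given $X=x$. It remains to treat $s=s(C)>0$.

*Groups.* Fix positive integers $n_x$, to be chosen below. Put $n=\sum_xn_x$ and $\varepsilon=1/(n+10K+4)$. We use three families of tagged groups, and call each group either *direct* or *mirror*.

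- **Main groups.** For each $x$, there are $n_x+1$ direct groups and one mirror group. Each has mass $\varepsilon$ and home $x$.
- **Ladder groups.** For each $x$ and each level $k\ge0$, ladder $x$ has two direct and two mirror groups, each of mass $2^{-k}\varepsilon$. Their home is $x$ if $x\ne0$, and 1 if $x=0$.
- **Slack groups.** For each $j\ge1$, there is one direct and one mirror group. Each has mass $2^{-j}\varepsilon$ and home 1.

Including the untagged groups, the total mass is $(n+2K+8K+2+2)\varepsilon=1$. No ladder or slack group has home 0.

Let $H_x$ be the total mass with home $x$. Put $W_x=(n-n_x)\varepsilon$ and $o_x=1-H_x-W_x$, so that $0\le o_x\le(10K+4)\varepsilon$. We require

$$W_x\ge w_x,\qquad o_x/2<l_x,\qquad h_x<1-o_x/2 . \tag{3}$$

These conditions hold for $n_x=\lceil N(1-w_x)\rceil$ with $N$ large. Indeed $\varepsilon\to0$, and since $\sum_x(1-w_x)=1+s$,

$$W_x\to1-\frac{1-w_x}{1+s}>w_x .$$

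*Tags.* By Eq. (3), the interval $[h_x-W_x,\,l_x]$ is nonempty and meets the open interval $(o_x/2,\ o_x/2+H_x)$. Choose $b_x$ in the intersection. Then choose distinct tags in $(0,1)$ with

$$\sum_{i:\chi(i)=x}m_it_i=b_x-o_x/2 .$$

To do so, perturb the constant $(b_x-o_x/2)/H_x\in(0,1)$ by uniformly small, distinct amounts with weighted mean zero.

*Parameters.* Let

$$D=\{\theta\in\mathbb R^K:(b_x+W_x\theta_x)_{x\in\mathcal X}\in C\}.$$

The choice of $b_x$ gives $D\subseteq[0,1]^K$. A compact convex set is the intersection of its supporting half-spaces with integer normals. So we can write

$$D=\{\theta:c^j\cdot\theta\le d_j\text{ for all }j\ge1\},\qquad d_j=\max_{\theta\in D}c^j\cdot\theta .$$

After dividing each inequality by a power of two, we may assume that $c^j$ has dyadic rational entries and $\|c^j\|_1\le2^{-j}$. Then $0\le d_j-c^j\cdot\theta\le2^{-j}$ on $D$.

*Rates.* The direct groups have the following rates.

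- A main group has rate $\theta_x$ at each non-home treatment $x$.
- A group in ladder $x$ has rate $\theta_x$ at all non-home treatments.
- Slack group $j$ has rate $2^j(d_j-c^j\cdot\theta)$ at all non-home treatments.

Each mirror group has one minus the rates of the corresponding direct groups.

*Blocks.* Each direct main group forms a block with the mirror main group of the same home. For each $x\ne0$, all ladder and slack groups with home $x$ together form one block. These finitely many blocks cover the tagged groups. In each of them, the mass-weighted average rate is $\frac12$ at every non-home treatment.

*Laws.* The list $\mathcal L$ consists of the block balances and the following.

- **(L1)** For each $x$, every pair of a direct and a mirror main group, neither with home $x$, as a balance at $x$.
- **(L2)** In each ladder and for each $k$, two kinds of balances at 0. The first consists of any one direct and one mirror group of level $k$. The second consists of both direct groups of level $k+1$ and one mirror group of level $k$.
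- **(L3)** For $x=0$, a direct level-0 group of ladder 0 and the mirror main group with home 1, as a balance at 0. For $x\ne0$, a direct level-0 group of ladder $x$ and the mirror main group with home 0, as an exchange.
- **(L4)** For each $j$, the following balance $A_j$ at 0. Write each $|c^j_x|$ as a finite sum of distinct powers $2^{-k}$. For each such power, include one level-$k$ group of ladder $x$, direct if $c_x^j>0$ and mirror if $c^j_x<0$. Also include direct slack group $j$.

The first three families are laws by inspection. For the fourth,

$$\frac1\varepsilon\sum_{i\in A_j}m_ir_{i,0}(\theta)=c^j\cdot\theta+\sum_{x:c^j_x<0}|c^j_x|+(d_j-c^j\cdot\theta),$$

which is constant. Let $P$ be the distribution given by Lem. 1.

*The joint bound of $P$.* Fix a compatible model, and let $\varphi$ be its rates as in Lem. 1(ii).

By (L1), all direct main groups with home other than $x$ have a common rate at $x$. Call it $\vartheta_x$. The corresponding mirror groups have rate $1-\vartheta_x$.

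By (L2), all direct groups in ladder $x$ have a common rate at treatment 0, and the mirror groups have the complementary rate. By (L3), the common rate is $\vartheta_x$.

Now (L4) reads $c^j\cdot\vartheta+2^{-j}\varphi_{i,0}=d_j$, where $i$ is direct slack group $j$. Since $\varphi_{i,0}\ge0$, we obtain $c^j\cdot\vartheta\le d_j$ for all $j$. Thus $\vartheta\in D$.

It remains to compute $\mu_x$. For each home $x'\ne x$, set aside $n_{x'}$ of the direct main groups. These have total mass $W_x$ and rate $\vartheta_x$. The other subjects without home $x$ have total mass $o_x$, and they consist of the untagged subjects and disjoint blocks. Exactly half of this mass has $Y_x=1$. Therefore

$$\Pr(Y_x=1)=o_x/2+W_x\vartheta_x,\qquad \mu_x=b_x+W_x\vartheta_x . \tag{4}$$

So $\Theta(P)\subseteq C$. By Lem. 1(i), every $\vartheta\in D$ occurs, and hence $\Theta(P)=C$.

*Finite instruments.* Under the hypothesis of (c), the set $D$ is also defined by finitely many inequalities with rational normals, because the $W_x$ are positive rationals. Pad this list with $c^j=0$ and $d_j=0$. Impose (L4) only for the original inequalities, and (L2) only down to the deepest level that they use. The argument above uses no other laws from these two families. Now $\mathcal L$ is finite, and so is $\mathcal Z$. □

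*Proof of Corollary 1.* If all effects are identified, then $\Theta(P)$ is a point or a segment parallel to $(1,\dots,1)$. Its widths have a common value $w$, and its deficit is $K-1-Kw$. A zero deficit would make it a box with positive sides, which is impossible. So $w<1-1/K$.

Conversely, for $w<1-1/K$, apply Thm. 1(c) to $\{(t,\dots,t):|t-\frac12|\le w/2\}$. □

*Proof of Corollary 2.* Necessity follows from Thm. 1(a) and the continuity of the widths.

For sufficiency, first shrink $C$ slightly toward the center of the cube. The result lies in $(0,1)^K$ and has positive deficit, and so does any sufficiently close polytope with rational vertices. By Thm. 1(c), we may therefore assume that $C=\Theta(P)$ with $\mathcal Z$ finite.

For $\eta\in(0,1)$, modify a compatible model in two steps.

1. With probability $\eta$, replace the subject by one who always takes a uniformly chosen treatment and has all outcomes equal to $\frac12$.
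2. Pass each potential outcome through a fixed Markov kernel on $[0,1]$ that has a smooth positive density and moves every point by at most $\eta$ in expectation. A narrow truncated Gaussian kernel will do.

The resulting observational distribution $P_\eta$ depends only on $P$ and has smooth positive densities. Each mean moves by at most $2\eta$. So every point of $C$ is within $2\eta$ of $\Theta(P_\eta)$ in the maximum norm.

In the other direction, $P_\eta\to P$ weakly as $\eta\to0$. Any sequence of models compatible with $P_\eta$, for $\eta\to0$, has a weakly convergent subsequence. Its limit is compatible with $P$, since $(X_z,Y_{X_z})$ is a continuous function of the potential responses. Hence all limit points of $\Theta(P_\eta)$ lie in $C$. The two directions give Hausdorff convergence. □

### Proof of Theorem 2

Let $e_x$ and $\sigma$ be as in Eq. (2). If $\sigma=0$, then $\Theta(P)$ is a box, so assume $\sigma>0$.

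Let $g_x$ be the greatest measure dominated by all the $p_{z,x}$, and put $R_x=|e_x-g_x|$. Since $e_x-g_x\le\sum_z(e_x-p_{z,x})$, Eq. (2) gives $\sum_xR_x\le Q\sigma$.

Label the two treatments in the hypothesis 0 and 1. The numbers $1-w_x-|e_x|$ are nonnegative and sum to $s-\sigma$. So for $x\in\{0,1\}$,

$$|g_x|\ge1-w_x-(s-\sigma)-Q\sigma\ge\sigma .$$

For these two treatments put $\hat g_x=g_x/|g_x|$. Define $x^*=1$ if $x=0$, and $x^*=0$ otherwise. Put $a_{z,x}=|e_x-p_{z,x}|$, so that $\sum_xa_{z,x}=\sigma$. We form a population in three parts.

1. For each $x$, take mass $R_x$, with $Y_x$ distributed according to $e_x-g_x$ and an independent $Y_{x^*}\sim\hat g_{x^*}$. Under $z$, such a subject takes $x$ with probability $\frac{d(p_{z,x}-g_x)}{d(e_x-g_x)}(Y_x)$, and takes $x^*$ otherwise. This shows $p_{z,x}-g_x$ at $x$ and $a_{z,x}\hat g_{x^*}$ at $x^*$.
2. Take mass $\sigma$ with $(Y_0,Y_1)\sim\hat g_0\otimes\hat g_1$. Under $z$, a random portion of mass $a_{z,0}$ takes 0, and the rest takes 1.
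3. For each $x$, take subjects who always take $x$. Their outcome $Y_x$ is distributed according to $g_x-\sigma\hat g_x$ if $x\in\{0,1\}$, and according to $g_x$ otherwise.

Parts 1 and 2 together show $p_{z,x}-g_x$ at every $x$, plus $\sigma\hat g_x$ at $x\in\{0,1\}$. Adding part 3 gives exactly $p_{z,x}$. So the population has mass one and is compatible with $P$.

The outcome $Y_x$ has been specified on a mass of at most $|e_x|+\sum_{x'}R_{x'}\le|e_x|+Q\sigma$. On the remaining subjects it is never shown, and it can be set freely for each $x$ separately. Their mass is at least $1-|e_x|-Q\sigma\ge w_x-Qs$. □

### Proof of Theorem 3

*Upper bound.* In the construction for Thm. 1, take $n_0=n_1=\lceil6/\delta\rceil$. Then $12\varepsilon<\delta$, $W_0=W_1=\frac12-12\varepsilon$, and $o_x\le24\varepsilon$. So Eq. (3) holds.

The set $D$ is a segment parallel to $(1,1)$. It is defined by four inequalities with normals $\pm(1,-1)$ and $\pm(1,0)$, so the depth of the ladders that is used does not depend on $\delta$. There are $O(1/\delta)$ blocks and $O(1/\delta)$ laws. Lem. 1 gives $|\mathcal Z|=O(\delta^{-2})$.

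*Lower bound.* Suppose $\Theta(P)=C_\delta$ and $Q=|\mathcal Z|<1/(3840\,\delta^2)$. We construct two compatible models with the same $\mu_0$ and different $\mu_1$, which is a contradiction.

*Step 1: high outcomes are rarely shown.* Call an outcome *high* if it is at least $\frac14$, and *low* otherwise. Some compatible model has means $(\delta,\delta)$. By Markov's inequality,

$$e_x([\tfrac14,1])\le4\delta,\qquad x=0,1 .$$

From now on we work in a compatible model $M$ with means $(\frac12,\frac12)$. Each $Y_x$ is high with probability at least $\frac13$. A subject with two high outcomes always shows one, so such subjects have probability at most $8\delta\le\frac1{12}$. Hence each event

$$A_x=\{Y_x\text{ is high and }Y_{1-x}\text{ is low}\}$$

has probability at least $\frac14$.

For a subject in $A_x$, let $T=\{z:X_z=x\}$. This is the set of instrument values under which it shows its high outcome. Put

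$$\kappa_x=\Pr(A_x,\,Y_x\in\cdot\,),\qquad q_{z,x}(y)=\Pr(z\in T\mid A_x,\,Y_x=y).$$

By Eq. (1), $q_{z,x}\kappa_x\le e_x$ for every $z$. Partitioning the outcomes according to a maximizing $z$ gives

$$\int\max_zq_{z,x}\,d\kappa_x\le4\delta\le16\delta\,|\kappa_x| .$$

So the set $B_x=\{y:\max_zq_{z,x}(y)\le16\delta\}$ has $\kappa_x(B_x)>0$.

*Step 2: six subjects with disjoint sets.* Independently for $x=0,1$, draw $y_x$ from $\kappa_x$ conditioned on $B_x$. Then draw three independent subjects from $M$ conditioned on $A_x$ and $Y_x=y_x$.

Given $y_0$ and $y_1$, the six sets $T$ are independent, and each contains any fixed $z$ with probability at most $16\delta$. The probability that some two of them intersect is at most

$$\binom62Q(16\delta)^2=3840\,Q\delta^2<1 .$$

So the event $F$ that they are pairwise disjoint has positive probability.

*Step 3: replacing the six subjects.* Fix a draw in $F$. Write the six outcome pairs $(Y_0,Y_1)$ as $(u_a,y_1)$ and $(y_0,v_b)$, for $a,b\in\{1,2,3\}$. The $u_a$ and $v_b$ are low, and $y_0,y_1$ are high. Give each of the six subjects weight one.

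For $\alpha,\beta\in\{\frac19,\frac29\}$, consider the replacement population with weights

$$1-3\alpha\ \text{ on each }(u_a,y_1),\qquad 1-3\beta\ \text{ on each }(y_0,v_b),\qquad \alpha+\beta\ \text{ on each }(u_a,v_b).$$

Its total weight is six. We claim that under every $z$ it can show the same observations as the original subjects. Here $u_a$ and $y_0$ are shown at treatment 0, and $v_b$ and $y_1$ at treatment 1.

Suppose $z$ lies in none of the six sets. The original subjects show each $u_a$ and each $v_b$ once. Let $(u_a,y_1)$ show $u_a$, and let $(y_0,v_b)$ show $v_b$. Let $(u_a,v_b)$ show $u_a$ with weight $\alpha$ and $v_b$ with weight $\beta$. This gives the same observations.

Otherwise, $z$ lies in exactly one set. By symmetry, assume it is the set of $(u_1,y_1)$. The original subjects show $y_1,u_2,u_3,v_1,v_2,v_3$ once each. Use the following rule.

| Pair | Weight taking 0 | Weight taking 1 |
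|---|---|---|
| $(u_1,y_1)$ | $0$ | $1-3\alpha$ |
| $(u_1,v_b)$ | $0$ | $\alpha+\beta$ |
| $(u_a,y_1)$, $a=2,3$ | $1-9\alpha/2$ | $3\alpha/2$ |
| $(u_a,v_b)$, $a=2,3$ | $3\alpha/2$ | $\beta-\alpha/2$ |
| $(y_0,v_b)$ | $0$ | $1-3\beta$ |

All entries are nonnegative. The total weights shown are

$$\begin{aligned}
u_2,u_3:&\quad(1-9\alpha/2)+3(3\alpha/2)=1,\\
v_b:&\quad(\alpha+\beta)+2(\beta-\alpha/2)+(1-3\beta)=1,\\
y_1:&\quad(1-3\alpha)+2(3\alpha/2)=1 .
\end{aligned}$$

This proves the claim.

Now fix $\beta=\frac19$ and raise $\alpha$ from $\frac19$ to $\frac29$. The weighted total of $Y_0$ does not change, since each $u_a$ has weight $1+3\beta$. The weighted total of $Y_1$ changes by $\frac13\sum_b(v_b-y_1)<0$.

*Step 4: averaging.* Let $\Lambda$ be the expectation of $1_F$ times the sum of the point masses at the six subjects. Let $\Lambda_\alpha$ be the corresponding expectation for the replacement population, equipped with the treatment rules above.

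Each sampled subject has law $M(\,\cdot\mid A_x,\,Y_x\in B_x)\le M/\kappa_x(B_x)$. Hence $\gamma\Lambda\le M$ for some $\gamma>0$. By Step 3,

$$M-\gamma\Lambda+\gamma\Lambda_\alpha$$

is a probability measure compatible with $P$ for both values of $\alpha$. Since $\Pr(F)>0$, these two models have the same $\mu_0$ and different $\mu_1$. □

### Proof of Theorem 4

We use the standard change-of-measure bound (Lai and Robbins 1985; for general reward laws, see the proof of Thm. 1 in Garivier, Ménard, and Stoltz 2019). Suppose two bandits differ only in the law of arm $x$, which is $\nu$ in the first and $\nu'$ in the second. Suppose $x$ is suboptimal in the first and uniquely optimal in the second. If an algorithm has regret $o(T^a)$ in both for every $a>0$, then its number $N_x(T)$ of pulls of $x$ in the first satisfies

$$\liminf_{T\to\infty}\frac{E[N_x(T)]}{\log T}\ge\frac1{\mathrm{KL}(\nu\,\|\,\nu')} .$$

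Let

$$C=\{(t+\Delta,t,\dots,t):\tfrac14\le t\le\tfrac58\}.$$

This set lies in $(0,1)^K$ and has deficit $5K/8-1>0$. Take $P$ from the construction for Thm. 1(c). Arm 0 is optimal in every compatible model, with gap $\Delta$.

Fix $x\ne0$. By Lem. 1(ii) and Eq. (4), the law $\nu_t$ of $Y_x$ is determined by $t$. Increasing $t$ by some amount moves exactly that mass from 0 to 1. Since $\nu_{1/4}$ and $\nu_{5/8}$ are probability measures,

$$\nu_t(\{1\})\ge t-\tfrac14,\qquad\nu_t(\{0\})\ge\tfrac58-t .$$

Let the true model have $t=\frac38$. Replacing the law $\nu=\nu_{3/8}$ of arm $x$ by $\nu'=\nu_{3/8+2\Delta}$ gives an arm-wise instance in which $x$ is uniquely optimal. The law $\nu'$ has mass at least $\frac18$ at both 0 and 1. Bounding the KL divergence by the $\chi^2$ divergence,

$$\mathrm{KL}(\nu\,\|\,\nu')\le(2\Delta)^2(8+8)=64\Delta^2 .$$

Each pull of $x$ costs $\Delta$ in the true model. Summing over the $K-1$ suboptimal arms proves the theorem. □
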